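# Cycle Length and Exact Stability Thresholds for Inexact Proximal-Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal step with a fixed relative residual tolerance can increase the stationarity measure. For monotone operators this increase can compound exponentially, whereas for convex objectives a cycle inequality through three iterates is known to prevent the interior one-step worst case from recurring. We determine how much stability cycles of a given length provide. For $m$-cyclically monotone operators with $m\ge3$ and sufficiently short gradient steps, exponential growth is impossible if and only if the tolerance is at most $\eta_m=\log(m-1)/\sqrt{\pi^2+\log^2(m-1)}$. We also find how growth sets in beyond this threshold. Its exponential rate is $\exp(-(c_\star+o(1))(\eta/\eta_m-1)^{-1/4})$ as $\eta\downarrow\eta_m$, where $c_\star$ is a variational constant independent of $m$. The upper bounds average cycle inequalities over all time scales, and the matching examples are finite-dimensional spirals. As consequences, we obtain the shortest cycle length that certifies a given tolerance and a complexity guarantee that requires neither an objective function nor a correction step.

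## 1. Introduction

When a proximal subproblem is solved iteratively, a convenient stopping rule compares its optimality residual with the length of the step. Mei [9] computed the exact factor by which such a proximal-gradient step can amplify the stationarity measure. The same work shows that, in the interior regime, this factor cannot be approached at two consecutive steps. The one-step bound uses only monotonicity of the subdifferential, which is an inequality on cycles of length two. The two-step result adds a single cycle of length three. This suggests a question about the long run: are three-cycles enough to rule out exponential amplification, and if not, how long must the cycles be?

We study this question by replacing the subdifferential with an $m$-cyclically monotone operator. The resulting worst-case factor is the best bound that follows from cycle inequalities of length at most $m$ among the subgradients at the iterates. We treat the convex case, since a positive weak convexity modulus already permits exponential growth on the line [9, Corollary 5.6].

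Earlier work describes the two ends of this scale. For maximally monotone operators, summable tolerances give convergence [12]. A fixed relative tolerance can cause divergence, which Solodov and Svaiter [13] avoid by adding a projection. At the other end, cycles of all lengths produce a convex potential [11], and descent gives stationarity convergence for every tolerance below $1-\alpha L/2$, where $\alpha$ is the stepsize and $L$ the smoothness constant [9, Corollary 6.3]. Performance estimation has supplied further worst-case bounds for relative errors [2, 14]. The intermediate classes go back to Asplund [1], and their representation and extension properties are studied in [3, 5, 6]. These works do not address residual tolerances.

Our first result locates the transition exactly. Let $\Gamma_m^\star$ be the worst asymptotic amplification per step under a relative tolerance $\eta$. For proximal-point steps, and for all sufficiently short proximal-gradient steps,
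$$
\Gamma_m^\star=1\quad\Longleftrightarrow\quad
\eta\le\eta_m:=\frac{\log(m-1)}{\sqrt{\pi^2+\log^2(m-1)}}.
$$
Three-cycles therefore suffice precisely up to $\eta_3\approx0.215$. For proximal-point steps, tolerance $0.5$ requires cycles of length $8$, and tolerance $0.9$ requires length $658$.

Our second result shows that growth begins more slowly than any power of $\eta-\eta_m$:
$$
\log\Gamma_m^\star=\exp\Bigl(-\frac{c_\star+o(1)}{(\eta/\eta_m-1)^{1/4}}\Bigr)
\qquad(\eta\downarrow\eta_m).
$$
Both the exponent $1/4$ and the constant $c_\star$ are the same for every $m\ge3$. Below the threshold, we prove that the stationarity measures are square summable whenever a solution exists.

Two established ideas enter the proofs. Summing cycle inequalities into frequency-domain multipliers follows Zames and Falb [15], and exponential weights were used to obtain rates in [8]. Worst cases assembled from rotating components appear in [7, 10]. Our contribution is a pair of matching multipliers and trajectories for bounded cycle length.

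Section 2 sets up the problem and records two analytic lemmas. Section 3 converts weighted cycle inequalities into stationarity bounds, and Section 4 constructs the multipliers. Section 5 gives the matching examples and proves the two main theorems. Section 6 derives the cycle-length rule and the convergence guarantee.

## 2. Problem setting and preliminaries

We consider the inclusion
$$
0\in\nabla f(x)+T(x),\qquad x\in\mathbb R^n, \tag{2.1}
$$
where $f$ is convex, $\nabla f$ is $L$-Lipschitz with $L\ge0$, and $T$ is set-valued. The stationarity measure is
$$
\mathcal D(x)=\operatorname{dist}\bigl(0,\nabla f(x)+T(x)\bigr).
$$
If $T=\partial g$ for a finite convex function $g$, this is the directional-stationarity measure of [9].

### 2.1. Finite cycles and transfer factors

**Definition 2.1 (Finite cyclic monotonicity).** The operator $T$ is *$m$-cyclically monotone* if
$$
\sum_{i=1}^m\langle p_i,x_i-x_{i+1}\rangle\ge0
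\qquad\text{whenever }p_i\in T(x_i)\text{ and }x_{m+1}=x_1.
$$

Points may be repeated, so shorter cycles are included. We do not assume maximal monotonicity. In particular, any collection of iterates and vectors satisfying these inequalities is the graph of such an operator.

Fix $\alpha>0$ and $0\le\eta<1$, and assume throughout that $\theta_\alpha:=\alpha L/2\le1$. A finite or infinite sequence $\{x^k\}$ is *admissible* if there are $p^{k+1}\in T(x^{k+1})$ with
$$
G_k=\frac{x^k-x^{k+1}}{\alpha},\qquad
e_k=p^{k+1}+\nabla f(x^k)-G_k,\qquad
\|e_k\|\le\eta\|G_k\|.
$$

**Definition 2.2 (Transfer factors of order $m$).** Set
$$
C^\star_{N,m}=\sup\frac{\mathcal D(x^N)}{\mathcal D(x^0)},
\qquad
\Gamma_m^\star=\lim_{N\to\infty}(C^\star_{N,m})^{1/N}.
$$
The supremum runs over all dimensions, all $f$ as above, all $m$-cyclically monotone $T$, and all admissible sequences with $0<\mathcal D(x^0)<\infty$.

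The arguments of [9, Propositions 3.1 and 5.2] show that the limit exists. We recall them in the present setting.

**Lemma 2.3 (One-step bounds).** *Every admissible step satisfies*
$$
(1-\eta)\|G_k\|\le\mathcal D(x^k),\qquad
\mathcal D(x^{k+1})\le\|p^{k+1}+\nabla f(x^{k+1})\|\le(1+\eta)\|G_k\|.
$$
*Moreover, $\Gamma_m^\star$ exists and lies in $[1,\infty)$.*

*Proof.* For $p\in T(x^k)$, monotonicity gives $\langle p+\nabla f(x^k),G_k\rangle\ge\langle G_k+e_k,G_k\rangle$, which proves the first bound. The second follows because $I-\alpha\nabla f$ is nonexpansive. A sequence is therefore constant once $\mathcal D$ vanishes, and the factors $C^\star_{N,m}$ are finite and submultiplicative. They are at least one, as $T=0$ and a nonconstant affine $f$ show. Fekete's lemma completes the proof. ∎

**Remark 2.4 (The two extreme cases).** Let $f=0$, $\eta=\sin\phi$, and $T(x)=\mathrm i\,\alpha^{-1}\sin\phi\cos\phi\,x$ on $\mathbb C$. This operator is monotone, and $x^{k+1}=e^{-\mathrm i\phi}x^k/\cos\phi$ is admissible. Thus for $m=2$ the factor $(1-\eta^2)^{-1/2}$, which is the one-step factor of [9] for convex proximal-point steps, repeats forever.

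If instead $T=\partial g$ and $\eta<1-\theta_\alpha$, the descent estimate [9, Proposition 6.2] and convexity give $(1-\theta_\alpha-\eta)\sum_{k<N}\|G_k\|^2\le\mathcal D(x^0)\sum_{k<N}\|G_k\|$. This excludes exponential growth.

From now on $m\ge3$, and we write
$$
r=m-1,\qquad \ell=\log r,\qquad Z=\ell-\mathrm i\pi,\qquad \eta_m=\ell/|Z|.
$$
The letters $c,C$ denote positive constants depending only on $m$. Constants in $O(\cdot)$ may also depend on a fixed test function.

### 2.2. Averaging over time scales

Both the upper and the lower bounds lead to the function
$$
\Psi(y)=\frac{1-e^{-\mathrm iy}}{\mathrm iy}+\frac{1-e^{\mathrm iry}}{\mathrm iry},
\qquad |\Psi(y)|\le C\min\{y,1/y\}\quad(y>0),
$$
and to the operator
$$
\mathcal P_S\varphi(s)=\int_0^\infty\varphi\Bigl(s+\frac{\log y}{S}\Bigr)\Psi(y)\,\frac{dy}{y}.
$$

**Lemma 2.5 (Expansion of the scale average).** *We have $\mathcal P_S1=Z$. There are constants $\mu_j$ such that, for $\varphi\in C_c^\infty(\mathbb R)$ and $S\to\infty$,*
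$$
Z^{-1}\mathcal P_S\varphi=\sum_{j=0}^4\mu_jS^{-j}\varphi^{(j)}+O(S^{-5})
$$
*in both $L^1$ and $L^\infty$. Here $\mu_0=1$, $\mu_1$ is real, and $\operatorname{Im}\mu_2=-\pi\ell/12$.*

*Proof.* Every power of $\log y$ is integrable against $|\Psi(y)|\,dy/y$. Taylor's formula with integral remainder gives the expansion, where $Z\mu_j$ is the $j$th Taylor coefficient at zero of $\gamma\mapsto\int_0^\infty y^{\gamma-1}\Psi(y)\,dy$.

For $0<\gamma<1$ and $\operatorname{Re}z\ge0$, we have $\int_0^\infty y^{\gamma-2}(e^{-zy}-1)\,dy=\Gamma(\gamma-1)z^{1-\gamma}$, where $\Gamma$ is Euler's function. Hence
$$
\int_0^\infty y^{\gamma-1}\Psi(y)\,dy
=\frac{\Gamma(1+\gamma)\,r^{-\gamma/2}}{1-\gamma}\cdot\frac{2\sinh(\gamma Z/2)}{\gamma}.
$$
The first factor has real Taylor coefficients and equals one at zero. The second is $Z(1+\gamma^2Z^2/24+\cdots)$, and $\operatorname{Im}Z^2=-2\pi\ell$. ∎

The behavior near the threshold will be governed by the absolute constants
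$$
E^\star=\sup_{v\in C^\infty(\mathbb R)}\ \min_{0\le s\le1}\bigl(v''(s)-v(s)^2\bigr),
\qquad c_\star=\pi\Bigl(\frac{E^\star}{72}\Bigr)^{1/4}. \tag{2.2}
$$
The dual problem involves the second-order Fisher-type information studied in [4].

**Lemma 2.6 (Dual density).** *We have $0<E^\star<\infty$. For each $E>E^\star$, there is a probability density $\beta\in C_c^\infty(0,1)$ with*
$$
\int_{\{\beta>0\}}(\beta'')^2/\beta<4E.
$$
*It can be chosen so that all its derivatives vanish on $\{\beta=0\}$ and $\beta^{(j)}/\beta\in L^q(\beta\,ds)$ for all $j$ and all $q<\infty$.*

*Proof.* Taking $v=s^2$ gives $E^\star\ge1$. For the density $\beta_0$ proportional to $s^4(1-s)^4$ on $[0,1]$, integration by parts gives $\int\beta_0(v''-v^2)\le\frac14\int(\beta_0'')^2/\beta_0<\infty$. Thus $E^\star$ is finite.

Consider the functions in $C[0,1]$ lying strictly below $v''-v^2$ for some $v$. They form an open convex set that is closed downward and omits the constant $E^\star$. Separation yields a probability measure $\nu$ on $[0,1]$ such that $\int(v''-v^2)\,d\nu\le E^\star$ for all smooth $v$.

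Let $\varrho$ be a normalized narrow dilation of the bump $e^{-1/(1-s^2)}\mathbf 1_{|s|<1}$, and put $\beta=\nu*\varrho$. Applying the last inequality to translates of $v$ gives $\int(\beta''v-\beta v^2)\le E^\star$. Take $v=\beta''/(2\beta+2t)$ and let $t\downarrow0$ to obtain $\int(\beta'')^2/\beta\le4E^\star$.

The derivatives of $\beta$ vanish wherever $\beta$ does, because this holds for $\varrho$. Hölder's inequality gives
$$
|\beta^{(j)}|^q/\beta^{q-1}\le\nu*\bigl(|\varrho^{(j)}|^q/\varrho^{q-1}\bigr),
$$
and the right side is integrable. Finally, an affine change of variable with slope close to one moves the support into $(0,1)$. ∎

## 3. Weighted cycle bounds

In this section, we express sums of cycle inequalities as Fourier multipliers and show how these control stationarity.

### 3.1. Cycle inequalities as multipliers

Fix $\varepsilon>0$. For vector sequences indexed by $\mathbb Z$, set
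$$
\langle p,x\rangle_\varepsilon=\sum_ke^{-2\varepsilon k}\langle p_k,x_k\rangle,\qquad
\widehat x(\omega)=\sum_kx_ku^k,\qquad u=e^{-\varepsilon-\mathrm i\omega}.
$$
A *symbol* is a continuous $2\pi$-periodic function $M$ with $M(-\omega)=\overline{M(\omega)}$. It acts on $x$ by multiplying $\widehat x$. For example, $1-u$ maps $x_k$ to $x_k-x_{k-1}$.

**Definition 3.1 (Valid symbol).** A symbol $M$ is *valid* if $\langle p,Mx\rangle_\varepsilon\ge0$ for every bounded sequence $(x_k,p_k)$ that vanishes for $k\le0$ and lies in the graph of an $m$-cyclically monotone operator.

Valid symbols form a convex cone that is closed under uniform limits. To describe cycles with a real time lag $h>0$, define
$$
H(t)=\frac{\sinh(\varepsilon[1-|t|]_+)}{\sinh\varepsilon},\qquad
a_h(\omega)=\frac{\cosh\varepsilon h-\sum_{j\in\mathbb Z}H(h-j)e^{-\mathrm ij\omega}}{\sinh\varepsilon h}.
$$
We will use the elementary relations
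$$
H(t)\le[1-|t|]_+,\qquad
\sum_jH(h-j)e^{\pm\varepsilon j}=e^{\pm\varepsilon h},\qquad
\sum_jH(h-j)\ge\frac1{\cosh(\varepsilon/2)}. \tag{3.1}
$$
The middle identity implies $a_h=a_1$ for $0<h\le1$.

**Lemma 3.2 (Equally spaced cycles).** *The symbols $1$ and $a_h+\overline{a_{rh}}$, for $h>0$, are valid.*

*Proof.* Monotonicity with respect to $(0,0)$ proves the first claim. For the second, extend $x$ and $p$ to real times by $x(t)=x_{\lfloor t\rfloor}$ and $p(t)=p_{\lfloor t\rfloor}$, and put
$$
I(h)=\frac{2\varepsilon}{1-e^{-2\varepsilon}}\int_{\mathbb R}e^{-\varepsilon(2t+h)}\langle p(t),x(t+h)\rangle\,dt .
$$
Integration over unit intervals gives $I(h)=\sum_jH(h-j)I(j)$, where $I(j)=\langle p,e^{\mathrm ij\omega}x\rangle_\varepsilon$.

Apply Definition 2.1 to the $m$ times $t,t-h,\dots,t-rh$, in this order, and integrate against $e^{-2\varepsilon t}dt$. We obtain
$$
\sum_{i=0}^{r-1}e^{-2\varepsilon ih}\bigl(I(0)-e^{-\varepsilon h}I(-h)\bigr)
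+e^{-2\varepsilon rh}\bigl(I(0)-e^{\varepsilon rh}I(rh)\bigr)\ge0 .
$$
After multiplication by $2/(1-e^{-2\varepsilon rh})$, this reads
$$
\frac{I(0)\cosh\varepsilon h-I(-h)}{\sinh\varepsilon h}
+\frac{I(0)\cosh\varepsilon rh-I(rh)}{\sinh\varepsilon rh}\ge0,
$$
which is the assertion. ∎

### 3.2. From multipliers to stationarity bounds

**Definition 3.3 (Certified tolerance).** A number $\tau\in(0,1]$ is *certified at rate $\varepsilon$* if there is a symbol $K$ such that $M=(1-u)K$ is valid, $\operatorname{Re}M>0$, and
$$
1-|1-K|^2-\theta_\alpha\frac{|M|^2}{\operatorname{Re}M}\ge\tau^2
\qquad\text{for all }\omega. \tag{3.2}
$$

**Proposition 3.4 (Weighted displacement bound).** *Let $\tau>\eta$ be certified at rate $\varepsilon$. For an admissible sequence $x^0,\dots,x^N$, put $\Sigma_N=\sum_{k<N}e^{-2\varepsilon k}\|G_k\|^2$. Then, for every $y$ with $T(y)\neq\emptyset$,*
$$
(\tau-\eta)\sqrt{\Sigma_N}\le\frac{2\|x^0-y\|}{\alpha}
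+\frac{\mathcal D(y)+2e^{-\varepsilon N}\|G_{N-1}\|}{\sqrt{1-e^{-2\varepsilon}}}. \tag{3.3}
$$

*Proof.* Replacing $(f,T)$ by $(\alpha f,\alpha T)$, we may assume $\alpha=1$. Choose $q\in T(y)$ and put $w=q+\nabla f(y)$. For $k\ge1$ and $k'=\min\{k,N\}$, define
$$
x_k=x^{k'}-y,\qquad p_k=p^{k'}-q,\qquad g_k=\nabla f(x^{k'})-\nabla f(y),
$$
and let these sequences vanish for $k\le0$. Set $v=(1-u)x$ and $z=p+ug+v$.

Validity gives $\langle p,Mx\rangle_\varepsilon\ge0$. If $L>0$, summing the standard inequality
$$
f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac1{2L}\|\nabla f(y')-\nabla f(y)\|^2
$$
around a cycle shows that the pairs $(x_k-g_k/L,\,g_k)$ are cyclically monotone. Hence $\langle g,Mx\rangle_\varepsilon\ge L^{-1}\langle g,Mg\rangle_\varepsilon$. Since $Kv=Mx$ and $ug=g-(1-u)g$, Parseval's identity yields
$$
\begin{aligned}
\langle z,Kv\rangle_\varepsilon
&\ge\int_{-\pi}^{\pi}\Bigl(\frac{\operatorname{Re}M}{L}\|\widehat g\|^2-|M|\,\|\widehat g\|\,\|\widehat v\|+\operatorname{Re}K\,\|\widehat v\|^2\Bigr)\frac{d\omega}{2\pi}\\
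&\ge\int_{-\pi}^{\pi}\Bigl(\operatorname{Re}K-\frac{L|M|^2}{4\operatorname{Re}M}\Bigr)\|\widehat v\|^2\,\frac{d\omega}{2\pi}
\ \ge\ \frac{\|Kv\|_\varepsilon^2+\tau^2\|v\|_\varepsilon^2}{2}.
\end{aligned}
$$
If $L=0$, then $g=0$ and the same final bound holds. As $2\langle z,Kv\rangle_\varepsilon\le\|z\|_\varepsilon^2+\|Kv\|_\varepsilon^2$, we conclude that $\|z\|_\varepsilon\ge\tau\|v\|_\varepsilon$.

For $2\le k\le N$, we have $v_k=-G_{k-1}$ and $z_k=e_{k-1}-w$. At $k=1$, each of these identities holds up to a vector of norm at most $\|x^0-y\|$; for $z_1$ this uses nonexpansiveness of $I-\nabla f$. For $k>N$, we have $v_k=0$, and Lemma 2.3 gives $\|z_k+w\|\le2\|G_{N-1}\|$. The triangle inequality now proves (3.3) with $\|w\|$ in place of $\mathcal D(y)$. Take the infimum over $q$. ∎

The last term in (3.3) involves the final step. The next argument removes it.

**Corollary 3.5 (Exclusion of a growth rate).** *If some $\tau>\eta$ is certified at rate $\varepsilon$, then $\Gamma_m^\star\ne e^\varepsilon$.*

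*Proof.* Suppose that $\Gamma_m^\star=e^\varepsilon$, and write $D_0=\mathcal D(x^0)$. Apply (3.3) with $y=x^0$ to each initial segment of an admissible sequence. There is $B>1$, independent of the sequence, such that $\Sigma_j\le B(D_0^2+\Sigma_j-\Sigma_{j-1})$. Equivalently,
$$
\Sigma_{j-1}\le(1-B^{-1})\Sigma_j+D_0^2 .
$$
Every sequence with at least $2J$ steps therefore satisfies $\Sigma_J\le(1-B^{-1})^J\Sigma_{2J}+BD_0^2$.

By Lemma 2.3 and the definition of $\Gamma_m^\star$, we have $\Sigma_{2J}\le e^{o(J)}D_0^2$ uniformly over these sequences. We can thus fix $J\ge16(B+1)$ such that $\Sigma_J\le(B+1)D_0^2$ for all of them. Some $k<J$ then has $\|G_k\|\le\frac14e^{\varepsilon k}D_0$, so
$$
\mathcal D(x^{k+1})\le\tfrac12e^{\varepsilon(k+1)}D_0 .
$$
Restart at $x^{k+1}$ and repeat while $2J$ steps remain. This gives $C^\star_{N,m}\le B'2^{-N/J}e^{\varepsilon N}$ with $B'$ independent of $N$, contradicting $\Gamma_m^\star=e^\varepsilon$. ∎

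## 4. Certified tolerances

We now average the symbols of Lemma 3.2 with equal weight on each logarithmic time scale. By symmetry, it suffices to consider $0\le\omega\le\pi$. Write
$$
A=1+a_1=\frac{e^\varepsilon(1-u)}{\sinh\varepsilon}=X+\mathrm iY,\qquad
W=\frac{2\sin(\omega/2)}{\sinh\varepsilon},\qquad \chi=\frac{X}{|A|}.
$$
Direct calculation gives
$$
X\ge1,\qquad 0\le Y\le W,\qquad |A|^2\ge1+W^2,\qquad |1-u|\le2\chi. \tag{4.1}
$$
To measure the margin in (3.2), let
$$
Q(z)=1-\bigl|1-\ell z/|Z|^2\bigr|^2-\eta_m^2 .
$$
This quadratic function satisfies
$$
Q(\ell+\zeta)=\frac{\eta_m^2}{|Z|^2}\Bigl(\pi^2-|\zeta|^2+\frac{2\pi^2}{\ell}\operatorname{Re}\zeta\Bigr),
\qquad
Q(Z+Z\zeta)=\eta_m^2\Bigl(\frac{2\pi}{\ell}\operatorname{Im}\zeta-|\zeta|^2\Bigr). \tag{4.2}
$$

**Lemma 4.1 (Basic symbol).** *Let $b=0.46$, $0<\varepsilon\le b$, and $h_0=b/\varepsilon$. There is $\kappa_0\in[0,\ell]$ such that the valid symbol*
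$$
M_0=\kappa_0+\int_{1/r}^{h_0}\bigl(a_h+\overline{a_{rh}}\bigr)\frac{dh}{h}
$$
*satisfies $Q(M_0/A)\ge c\chi$ and $\operatorname{Re}M_0\ge c|A|$.*

*Proof.* Choose
$$
\kappa_0=\ell-\int_1^{h_0}a_h(0)\frac{dh}{h}-\int_1^{rh_0}a_h(0)\frac{dh}{h}.
$$
By (3.1), $0\le a_h(0)\le1$ and $a_h(0)\le\varepsilon h/2+\varepsilon/(8h)$. The last bound gives $\int_1^ta_h(0)\,dh/h\le\varepsilon t/2$ for $t\ge1$. Splitting the second integral at $2h_0$, we find that the two integrals total at most $3b/2+\log(r/2)<\ell$. Thus $\kappa_0\in[0,\ell]$.

Put $\mathcal E=M_0-\ell A=U+\mathrm iV$. Since $a_h=a_1$ for $h\le1$,
$$
\mathcal E=2\int_1^{h_0}\sum_jH(h-j)\frac{1-\cos j\omega}{h\sinh\varepsilon h}\,dh
+\int_{h_0}^{rh_0}\sum_jH(h-j)\frac{1-e^{\mathrm ij\omega}}{h\sinh\varepsilon h}\,dh. \tag{4.3}
$$
The second term is a nonnegative combination of the numbers $1-e^{\mathrm ij\omega}$, with total mass
$$
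\nu\le q/b<2.2,\qquad q:=1-1/r .
$$
Consequently,
$$
U\ge0,\qquad |V|\le\nu,\qquad B:=\operatorname{Re}(\mathcal E\overline A)=UX+VY\ge-\nu(|A|-X). \tag{4.4}
$$

We next show that
$$
U\le\pi W. \tag{4.5}
$$
Using (3.1) and $\sinh\varepsilon h\ge h\sinh\varepsilon$ for $h\ge1$, we get $U\sinh\varepsilon\le\sum_{j\ge1}w_j(2-2\cos j\omega)$, where $w_j=\int_1^\infty[1-|h-j|]_+h^{-2}dh$. Here $w_1=1-\log2$, and for $j\ge2$,
$$
w_j=\log\frac{j^2}{j^2-1}\le\frac1{j^2-1}\le\frac1{j^2-1/4}+\frac1{j^2(j^2-1)}.
$$
Now $1-\cos j\omega\le j^2(1-\cos\omega)$, $\sum_{j\ge2}(j^2-1)^{-1}=3/4$, and $w_1+3/4<4/3$. The Fourier series of $|\sin(\omega/2)|$ therefore gives
$$
U\sinh\varepsilon\le\sum_{j\ge1}\frac{2-2\cos j\omega}{j^2-1/4}=2\pi\sin(\omega/2),
$$
which is (4.5).

By (4.2), the first assertion of the lemma is equivalent to
$$
F:=\pi^2|A|^2-|\mathcal E|^2+\frac{2\pi^2}{\ell}B\ge cX|A| .
$$
We distinguish three cases.

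*Case 1: $B<0$.* Then $UX<|V|Y$, so $|\mathcal E|^2\le V^2|A|^2/X^2\le\nu^2|A|^2$. Also $|A|-X\le|A|-1\le|A|^2/4$. By (4.4),
$$
F\ge\pi^2|A|^2\Bigl(1-\frac{q^2}{\pi^2b^2}-\frac{q}{2b\ell}\Bigr).
$$
For $r\ge9$, the two subtracted terms total less than $0.98$, since $q\le1$ and $\ell\ge\log9$. For $2\le r\le8$, use $q/\ell\le1-q/2$. The resulting upper bound is convex in $q$ and is less than $0.98$ at both $q=1/2$ and $q=7/8$. Hence $F\ge0.02\,\pi^2|A|^2$.

*Case 2: $B\ge0$ and $U\le3W$.* Here $|\mathcal E|^2\le9(W^2+1)\le9|A|^2$, so $F\ge(\pi^2-9)|A|^2$.

*Case 3: $U>3W$.* Here $B\ge(3-\nu)XW\ge0.8XW$. By (4.1) and (4.5),
$$
\pi^2|A|^2-|\mathcal E|^2\ge\pi^2(|A|^2-W^2)-\nu^2\ge|A|^2-W^2\ge X(|A|-W).
$$
These two estimates again give $F\ge cX|A|$.

It remains to bound $\operatorname{Re}M_0=\ell X+U$ from below. If $\omega\le\varepsilon$ or $\omega\ge b$, then $Y\le CX$, which suffices. Otherwise, retain only $h\in[b/\omega,2b/\omega]$ in the real part of (4.3). The contributing integers satisfy $b/2\le j\omega\le4b$, and $\sinh\varepsilon h\le2\varepsilon h$. Thus $U\ge c\omega/\varepsilon\ge cY$. ∎

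The basic symbol certifies $\eta_m$. A slowly varying change of its weights gives the sharp correction.

**Proposition 4.2 (Tolerance at a prescribed rate).** *There is $\bar\theta_m\in(0,1]$ such that the following hold whenever $\theta_\alpha\le\bar\theta_m$.*

*(i) For every $\varepsilon>0$, some $\tau$ with $\tau^2\ge\eta_m^2+c\min\{\varepsilon,1\}$ is certified at rate $\varepsilon$.*

*(ii) Let $0<E<E^\star$. For all sufficiently large $S$, some $\tau$ with*
$$
\tau^2\ge\eta_m^2\Bigl(1+\frac{\pi^4E}{36S^4}\Bigr)
$$
*is certified at rate $\varepsilon=e^{-S}$.*

*Proof.* (i) For $\varepsilon\le b$, take $K=\ell M_0/(|Z|^2A)$. Then $M=(1-u)K$ is a positive multiple of $M_0$. Since $Q(M_0/A)\ge0$, the quotient $M_0/A$ is bounded. Lemma 4.1 and (4.1) give
$$
\frac{|M|^2}{\operatorname{Re}M}=|K|\,|1-u|\,\frac{|M_0|}{\operatorname{Re}M_0}\le C\chi. \tag{4.6}
$$
For small $\bar\theta_m$, the left side of (3.2) is therefore at least $\eta_m^2+c\chi$. Moreover, $2\chi\ge1-e^{-\varepsilon}$.

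For $\varepsilon>b$, a single cycle suffices. With $K=(a_1+\overline{a_r})/A$,
$$
|K-1|=\frac{|1-u^r|}{|1-u|}\cdot\frac{e^{-\varepsilon}\sinh\varepsilon}{\sinh\varepsilon r}
\le\frac{1+e^{-\varepsilon}}{1+e^{\varepsilon r}}\le\frac1{1+0.23r}<\frac{\pi}{|Z|}.
$$
The last inequality uses $|Z|/\pi\le1+\ell/\pi$ and $\ell\le r/e$. It follows that $1-|1-K|^2\ge\eta_m^2+c$. Both $|K-1|$ and $|u|$ are less than $0.7$, so $|\arg M|\le2\arcsin0.7<\pi/2$. Thus $|M|^2/\operatorname{Re}M\le C$, and (i) follows after decreasing $\bar\theta_m$.

(ii) Choose $v\in C_c^\infty(\mathbb R)$ with $v''-v^2>E$ on $[0,1]$, put $\varphi=-\pi^2v/6$, and define
$$
M_1=M_0+S^{-2}\int_{1/r}^{h_0}\varphi\Bigl(\frac{\log h}{S}\Bigr)\bigl(a_h+\overline{a_{rh}}\bigr)\frac{dh}{h}.
$$
For large $S$ we have $1+S^{-2}\varphi\ge1/2$. Hence $M_1$ is valid, and $\operatorname{Re}M_1\ge\frac12\operatorname{Re}M_0$ because $\operatorname{Re}a_h\ge0$.

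By continuity we may assume $\omega>0$. Put $s=\log(1/\omega)/S$. Uniformly for $\varepsilon\le b$,
$$
X\asymp1+\frac{\omega^2}{\varepsilon},\qquad
A=\frac{\mathrm i\omega}{\varepsilon}+O(X),\qquad
\chi\asymp\frac{\varepsilon+\omega^2}{\varepsilon+\omega}.
$$
Since $H(t)=[1-|t|]_++O(\varepsilon^2)$, linear interpolation gives $\sum_jH(h-j)e^{-\mathrm ij\omega}=e^{-\mathrm ih\omega}+O(\varepsilon^2+\omega^2)$. For $h\ge1/r$, we obtain $a_h=(1-e^{-\mathrm ih\omega})/(\varepsilon h)+O(X)$, and so
$$
\bigl(a_h+\overline{a_{rh}}\bigr)/A=\Psi(\omega h)+O(\chi).
$$
The interval $[1/r,h_0]$ has logarithmic length $O(S)$. The integral of $|\Psi(\omega h)|\,dh/h$ over its complement is $O(\omega+\min\{1,\varepsilon/\omega\})=O(\chi)$. Also $\kappa_0/|A|\le\ell\chi$. Therefore
$$
\frac{M_0}{A}=Z+O(S\chi),\qquad
\frac{M_1}{A}=\frac{M_0}{A}+\delta+O(\chi/S),\qquad
\delta:=S^{-2}\mathcal P_S\varphi(s)=O(S^{-2}).
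$$
The function $Q$ is quadratic, $Q(Z)=0$, and $M_0/A$ is bounded. Expanding $Q$ thus yields
$$
Q(M_1/A)=Q(M_0/A)+Q(Z+\delta)+O(\chi/S).
$$
By (4.2) and Lemma 2.5,
$$
Q(Z+\delta)=\frac{\eta_m^2}{S^4}\Bigl(-\frac{\pi^2}{6}\varphi''-\varphi^2\Bigr)(s)+O(S^{-5})
=\frac{\eta_m^2\pi^4}{36S^4}(v''-v^2)(s)+O(S^{-5}).
$$

Take $K=\ell M_1/(|Z|^2A)$. For large $S$ we have $|M_1/A|\le|M_0/A|+1$, so (4.6) holds for $M_1$ with a constant independent of $v$. If $\bar\theta_m$ is small, depending only on $m$, the left side of (3.2) is then at least
$$
\eta_m^2+c\chi+\frac{\eta_m^2\pi^4}{36S^4}(v''-v^2)(s)-O(S^{-5}).
$$
For $s\in[0,1]$, the choice of $v$ gives the required bound. For other $s$, we have $\omega>1$ or $\omega<\varepsilon$. In that case $\chi\ge c$, and the term $c\chi$ gives the bound. ∎

## 5. Exact threshold and onset of growth

The following construction matches Proposition 4.2(ii), including its constant.

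**Proposition 5.1 (Tightness construction).** *Let $E>E^\star$. For all sufficiently large $S$, there is an $m$-cyclically monotone operator $T$ on a finite-dimensional space, with $0\in T(0)$, that has the following property. With $f=0$, it has an infinite sequence that is admissible whenever*
$$
\eta^2\ge\eta_m^2\Bigl(1+\frac{\pi^4E}{36S^4}\Bigr)
$$
*and satisfies $\mathcal D(x^k)=e^{\varepsilon k}\mathcal D(x^0)>0$, where $\varepsilon=e^{-S}$.*

*Proof.* We first prescribe the inner products between iterates and operator values through a function of the time lag. We then realize them by rotations.

*Step 1: a function that is nonnegative on cycles.* For $t>0$, let $\Pi_t$ be the projection of $\mathbb R$ onto $[-t,rt]$. Then
$$
h_1+\dots+h_m=0\quad\Longrightarrow\quad\sum_{i=1}^m\Pi_t(h_i)\ge0. \tag{5.1}
$$
Indeed, if some $h_i\ge rt$, its contribution offsets the other $r$ terms. Otherwise $\Pi_t(h_i)\ge h_i$ for every $i$.

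Take $\beta$ from Lemma 2.6, with support in $[2\delta,1-2\delta]$ for some $\delta>0$, and put $E'=\frac14\int(\beta'')^2/\beta<E$. The function
$$
d_0(h)=\frac1S\int_0^\infty\beta\Bigl(\frac{\log t}{S}\Bigr)\Pi_t(h)\,\frac{dt}{t}
$$
inherits (5.1). With $R_0=re^{(1-2\delta)S}$, it satisfies $|d_0(h)|\le\min\{|h|,R_0\}$ and is constant on each of the rays $\pm h\ge R_0$. For large $S$, we also have $d_0(-1)=-1$.

*Step 2: its Fourier norm.* Since $(y\Psi(y))'=e^{-\mathrm iy}-e^{\mathrm iry}$, integration by parts gives, for $\omega>0$,
$$
\int_{\mathbb R}d_0'(h)e^{\mathrm i\omega h}\,dh
=\frac{\mathrm i}{S\omega}\,\mathcal P_S\Bigl(\beta-\frac{\beta'}S\Bigr)\Bigl(\frac{\log(1/\omega)}{S}\Bigr).
$$
By Lemma 2.5, $Z^{-1}\mathcal P_S(\beta-\beta'/S)=\beta(1+\zeta)+O(S^{-5})$ in $L^1$, where
$$
\zeta=\sum_{j=1}^4(\mu_j-\mu_{j-1})S^{-j}\beta^{(j)}/\beta .
$$
We have $\int\beta\zeta=0$. In every $L^q(\beta\,ds)$ with $q<\infty$,
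$$
\zeta=O(S^{-1}),\qquad \operatorname{Im}\zeta=-\frac{\pi\ell}{12S^2}\frac{\beta''}{\beta}+O(S^{-3}).
$$
Considering $|\zeta|\le1/2$ and $|\zeta|>1/2$ separately shows that
$$
|1+\zeta|\le1+\operatorname{Re}\zeta+\bigl(\tfrac12+|\zeta|\bigr)(\operatorname{Im}\zeta)^2+32|\zeta|^5 .
$$
Integrating this inequality against $\beta$, we obtain
$$
\frac1{2\pi}\int_{\mathbb R}\Bigl|\int_{\mathbb R}d_0'(h)e^{\mathrm i\omega h}dh\Bigr|\,d\omega\le B_S+O(S^{-5}),
\qquad B_S:=\frac{|Z|}{\pi}\Bigl(1+\frac{\pi^2\ell^2E'}{72S^4}\Bigr). \tag{5.2}
$$

*Step 3: periodization with a margin.* Let $R=\lceil e^{(1-\delta)S}\rceil$ and $|h|_R=\min\{|h|,R\}$. Put $J=d_0(R_0)-d_0(-R_0)\in[0,2R_0]$, and define on $\mathbb Z$
$$
d(h)=d_0(h)+\Bigl(S^{-6}+\frac JR\mathbf 1_{h<0}\Bigr)|h|_R .
$$
This function has a single value $d_\infty$ for $|h|\ge R$. For large $S$, we have $|d(h)|\le3|h|_R$ and $d(-1)=-1+O(S^{-6})$.

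For a finitely supported sequence $\phi$, write $\|\phi\|_{\mathcal F}=\frac1{2\pi}\int_{-\pi}^\pi|\sum_h\phi(h)e^{\mathrm ih\omega}|\,d\omega$. Let $\Delta d(h)=d(h)-d(h-1)$. Averaging translates and restricting to $\mathbb Z$ do not increase the Fourier norm in (5.2), so (5.2) bounds $\|\Delta d_0\|_{\mathcal F}$. The indicator of $R$ consecutive integers has norm $O(\log R)=O(S)$. Hence
$$
\|\Delta d\|_{\mathcal F}\le B_S+O(S^{-5}),\qquad \|d-d_\infty\|_{\mathcal F}=O(R). \tag{5.3}
$$
For the second estimate, bound the transform of $d-d_\infty$ by $O(R^2)$ when $|\omega|\le1/R$. Elsewhere its modulus is at most $2R$ times that of the transform of $\Delta d$.

Take an integer $P>2mR$, and extend $d$ and $|\cdot|_R$ periodically from $(-P/2,P/2]$. We claim that
$$
h_1+\dots+h_m\equiv0\pmod P\quad\Longrightarrow\quad
\sum_id(h_i)\ge\tfrac12S^{-6}\sum_i|h_i|_R. \tag{5.4}
$$
If all reduced lags have modulus less than $R$, their sum is zero and (5.1) applies. Otherwise $\sum_i|h_i|_R\ge R$, while $\sum_id_0(h_i)\ge-mR_0\ge-\frac12S^{-6}R$ for large $S$.

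*Step 4: the operator.* Set $\kappa=36m^2RS^6$ and $\omega_j=2\pi j/P$, and expand
$$
\kappa-d(h)=\sum_{j=0}^{P-1}b_je^{\mathrm ih\omega_j}.
$$
Put $z_j=e^{\varepsilon+\mathrm i\omega_j}$. Choose $\xi_j,\psi_j\in\mathbb C$ with $\overline{\psi_j}\xi_j=b_j$ and $|\psi_j|=|\xi_j|\,|1-z_j^{-1}|$. In $\mathbb C^P$, with its real inner product, define
$$
x^k=(\xi_jz_j^k)_j,\qquad q^k=(\psi_jz_j^k)_j\qquad(k\in\mathbb Z).
$$
Then $\langle q^k,x^{k+h}\rangle=e^{\varepsilon(2k+h)}(\kappa-d(h))$.

For a cycle of indices $k_1,\dots,k_m$, write $\lambda_i=e^{\varepsilon k_i}$ and $h_i=k_{i+1}-k_i$. Its cycle sum is
$$
\frac\kappa2\sum_i(\lambda_i-\lambda_{i+1})^2+\sum_i\lambda_i\lambda_{i+1}d(h_i).
$$
By homogeneity, assume $\max_i\lambda_i=1$ and $\min_i\lambda_i=1-t$. Then $\sum_i|\lambda_i-\lambda_{i+1}|\ge2t$ and $|\lambda_i\lambda_{i+1}-1|\le2t$. By (5.4), the cycle sum is at least
$$
\frac{2\kappa t^2}{m}+\Bigl(\frac{S^{-6}}2-6t\Bigr)\sum_i|h_i|_R .
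$$
If $t\le S^{-6}/12$, both terms are nonnegative. Otherwise the first term is at least $6mRt$ and dominates the second. The pairs $(x^k,q^k)$ are thus $m$-cyclically monotone. This remains true after adding their limit $(0,0)$ as $k\to-\infty$.

*Step 5: the residual.* By construction,
$$
\|q^0\|^2=\|x^{-1}-x^0\|^2=\sum_j|b_j|\,|1-z_j^{-1}|
\le\sum_j|b_j|\bigl(|1-e^{-\mathrm i\omega_j}|+\varepsilon\bigr).
$$
As $P\to\infty$, convergence of Riemann sums shows that the right side tends to
$$
\varepsilon|\kappa-d_\infty|+\|\Delta d\|_{\mathcal F}+\varepsilon\|d-d_\infty\|_{\mathcal F},
$$
with the norms taken before periodization. Since $\varepsilon\kappa=O(S^6e^{-\delta S})$, (5.3) allows us to fix $P$ such that $\|q^0\|^2\le B_S+O(S^{-5})$. Also,
$$
\langle q^0,x^{-1}-x^0\rangle=e^{-\varepsilon}(\kappa-d(-1))-\kappa=1+O(S^{-6}).
$$
The cosine $\sigma$ of the angle between $q^{k+1}$ and $x^k-x^{k+1}$ does not depend on $k$, and these estimates give $\sigma\ge B_S^{-1}-O(S^{-5})>0$.

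Define $T(x^k)=\{\sigma q^k/\alpha\}$ and $T(0)=\{0\}$, with $T$ empty elsewhere. The points $x^k$ have distinct positive norms, so this is well defined and $\mathcal D(x^k)=e^{\varepsilon k}\mathcal D(x^0)>0$. Finally,
$$
\frac{\|e_k\|^2}{\|G_k\|^2}=1-\sigma^2\le\eta_m^2\Bigl(1+\frac{\pi^4E'}{36S^4}\Bigr)+O(S^{-5}).
$$
As $E'<E$, the proposition follows. ∎

We can now combine the upper and lower bounds.

**Theorem 5.2 (Exact stability threshold).** *Let $m\ge3$ and $\alpha L\le2\bar\theta_m$. Then*
$$
\Gamma_m^\star=1\quad\Longleftrightarrow\quad
\eta\le\frac{\log(m-1)}{\sqrt{\pi^2+\log^2(m-1)}}.
$$
*For every larger tolerance, and for any $\alpha$ and $L$, there is a solvable finite-dimensional instance of (2.1) with an admissible sequence along which $\mathcal D(x^k)$ grows exponentially.*

*Proof.* If $\eta\le\eta_m$, Proposition 4.2(i) and Corollary 3.5 exclude $\Gamma_m^\star=e^\varepsilon$ for every $\varepsilon>0$. Lemma 2.3 then gives $\Gamma_m^\star=1$. If $\eta>\eta_m$, apply Proposition 5.1 with $S$ large. Its choice $f=0$ is allowed for every $L$. ∎

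Planar rotations through angles at most $\pi/m$, the standard examples of $m$-cyclically monotone operators [1, 3], do not reveal this threshold. For them, with $f=0$, the angle between $G_k$ and $x^{k+1}$ is at most $\pi/m+\arcsin\eta$. Hence $\|x^k\|$ is nonincreasing whenever $\eta\le\cos(\pi/m)$. For $m=3$ this value is $1/2$, more than twice $\eta_3$.

**Theorem 5.3 (Universal onset of growth).** *Let $m\ge3$ and $\alpha L\le2\bar\theta_m$, and let $c_\star$ be the absolute constant in (2.2). Then*
$$
\lim_{\eta\downarrow\eta_m}\Bigl(\frac{\eta}{\eta_m}-1\Bigr)^{1/4}\log\frac1{\log\Gamma_m^\star}=c_\star .
$$

*Proof.* For $\eta>\eta_m$, put $\varepsilon=\log\Gamma_m^\star>0$, $S=\log(1/\varepsilon)$, and $t=\eta^2/\eta_m^2-1$. By Corollary 3.5, no number larger than $\eta$ is certified at rate $\varepsilon$. Proposition 4.2(i) therefore forces $\varepsilon\to0$ as $t\downarrow0$. Part (ii) then gives $\liminf tS^4\ge\pi^4E^\star/36$.

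Conversely, fix $E>E^\star$ and define $S'$ by $t(S')^4=\pi^4E/36$. For small $t$, Proposition 5.1 gives $\varepsilon\ge e^{-S'}$, that is, $S\le S'$. Hence $tS^4\to\pi^4E^\star/36$. The result follows from $t\sim2(\eta/\eta_m-1)$. ∎

## 6. Cycle-length selection and stationarity convergence

Inverting the threshold tells us how long the cycles in a stability proof must be.

**Corollary 6.1 (Shortest sufficient cycle length).** *Let $L=0$ and $0<\eta<1$. The smallest $m\ge2$ with $\Gamma_m^\star=1$ is*
$$
1+\Bigl\lceil\exp\Bigl(\frac{\pi\eta}{\sqrt{1-\eta^2}}\Bigr)\Bigr\rceil .
$$

*Proof.* Remark 2.4 excludes $m=2$. For $m\ge3$, the condition in Theorem 5.2 is equivalent to $\log(m-1)\ge\pi\eta/\sqrt{1-\eta^2}$. ∎

The same threshold separates convergence from divergence on solvable problems.

**Corollary 6.2 (Stationarity convergence and complexity).** *Let $m\ge3$, $\alpha L\le2\bar\theta_m$, and $\eta<\eta_m$. If $x^*$ solves (2.1), every infinite admissible sequence satisfies*
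$$
\sum_{k\ge1}\mathcal D(x^k)^2\le\frac{4(1+\eta)^2\|x^0-x^*\|^2}{\alpha^2(\eta_m-\eta)^2}.
$$
*In particular, $\mathcal D(x^k)\to0$ and*
$$
\min_{1\le k\le N}\mathcal D(x^k)\le\frac{2(1+\eta)\|x^0-x^*\|}{\alpha(\eta_m-\eta)\sqrt N}.
$$
*For every $\eta>\eta_m$, these conclusions fail on some solvable instance, whatever constants are used.*

*Proof.* By Proposition 4.2(i), $\eta_m$ is certified at every rate $\varepsilon>0$. Apply (3.3) with $y=x^*$. Theorem 5.2 and Lemma 2.3, applied to the sequence starting at $x^1$, show that $e^{-\varepsilon N}\|G_{N-1}\|\to0$. Letting first $N\to\infty$ and then $\varepsilon\downarrow0$ gives
$$
(\eta_m-\eta)\Bigl(\sum_{k\ge0}\|G_k\|^2\Bigr)^{1/2}\le\frac{2\|x^0-x^*\|}{\alpha}.
$$
Now use $\mathcal D(x^{k+1})\le(1+\eta)\|G_k\|$. The last assertion follows from Theorem 5.2. ∎

## 7. Conclusion

We have measured how far cycle inequalities of bounded length control inexact proximal-gradient steps. Cycles of length $m$ exclude exponential amplification of stationarity exactly up to the tolerance $\eta_m$. In particular, the three-cycles that forbid repetition of the one-step worst case still allow exponential growth once $\eta>\eta_3\approx0.215$. Beyond the threshold, the growth rate follows one asymptotic law for all $m\ge3$. Below it, stationarity converges on solvable problems with an explicit complexity bound.

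The upper bounds cover every proximal-point stepsize, but they require $\alpha L\le2\bar\theta_m$ when a gradient step is present, and we have not computed the largest possible $\bar\theta_m$. Sharpness refers to the full class of $m$-cyclically monotone operators, since the examples are not maximally monotone. At $\eta=\eta_m$, we exclude exponential growth but do not decide whether stationarity must converge.
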